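# Optimal Moduli of Continuity for Minimal Points of Convex Sets between Two Cones

Claude

*Autonomous unpublished manuscript*

Let $\mathcal K_1,\mathcal K_2$ be ordering cones in a Banach space $Y$, the first lying inside the second with an angular margin $\theta>0$. On the closed convex subsets $A$ of the unit ball we construct a nonempty-valued multifunction $S$, with $Min(A|\mathcal K_2)\subset S(A)\subset Min(A|\mathcal K_1)$, which is Hölder continuous of every order below one. No containment, growth or compactness condition is needed. When $\mathcal K_1$ has interior points, the attainable moduli of continuity reflect the geometry of $Y$. The Lipschitz modulus is attainable exactly in finite dimensions, and $t\log(1/t)$ exactly in superreflexive spaces. In infinite-dimensional $L_p$ spaces an integral test describes all attainable moduli. In Euclidean $\mathbb R^n$, $n\ge2$, and for small $\theta$, the best Lipschitz constant valid for all such cones has order $\sqrt n/\theta$. We apply the results to convex parametric vector optimization problems.

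*Keywords:* Minimal points, Hölder multifunctions, Ekeland's principle, superreflexivity, parametric vector optimization

## 1. Introduction

The set $Min(A|\mathcal K)$ of minimal points can jump under small perturbations of $A$, even when $A$ is a segment in the plane. Quantitative stability results therefore rely on special structure, as in the linear case [9], or on growth conditions, see e.g. [4], [5], [14]. Bednarczuk [4] introduced the rate of containment of $A$ and proved that a lower bound $c\varepsilon^p$ for it gives upper Hölder continuity of order $1/p$ under Lipschitz perturbations. Already for a disc ordered by the positive quadrant one needs $p\ge2$.

In scalar convex optimization one can do without growth conditions by relaxing the notion of solution: sets of $\varepsilon$-minimizers are Lipschitz stable (Attouch and Wets [3]). In vector optimization a natural relaxation is a small change of the cone. If $\mathcal K_1$ lies inside $\mathcal K_2$ with margin $\theta$, the principles of Brøndsted–Rockafellar [8] and Ekeland [11] give, for closed convex sets,
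$$Min(A|\mathcal K_2)\subset Min(A'|\mathcal K_1)+\frac{8}{\theta}\,d_H(A,A')\,B .$$
Related semicontinuity results are due to Attouch and Riahi [1]. This inclusion compares two different notions of solution, and it cannot be iterated, since each use consumes the margin. Quadratic regularization gives a single stable notion of solution in Hilbert spaces, but only with Hölder order $1/2$, cf. [2].

We ask how regular a *single* multifunction lying between $Min(\cdot|\mathcal K_2)$ and $Min(\cdot|\mathcal K_1)$ can be. For closed convex subsets of the unit ball of $Y$ we obtain the following answers. The "only if" parts assume $\operatorname{int}\mathcal K_1\neq\emptyset$.

- Every modulus $t\log^a(1/t)$ with $a>1$ is attainable in every Banach space.
- The modulus $t\log(1/t)$ is attainable if and only if $Y$ is superreflexive.
- In an infinite-dimensional Hilbert space, a concave modulus $\omega$ is attainable if and only if $\int_0^1t\,\omega(t)^{-2}dt<\infty$. There is a similar exact test for each infinite-dimensional $L_p$.
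- The Lipschitz modulus is attainable if and only if $\dim Y<\infty$. In Euclidean $\mathbb R^n$ the constant $66\sqrt n/\theta$ always suffices. For $n\ge2$ and $\theta\le1/6$ some cones require at least $\sqrt{n-1}/(8\theta)$.

Unlike [4], we need convexity and two cones. In return there is no condition on the rate of containment, and the estimates are two-sided and uniform in $A$.

In Section 2 we relate minimal points to approximately stationary points of convex functions. In Section 3 we show how to follow such points through arbitrarily many perturbations without accumulating error. Section 4 contains the existence results, Theorems 4.1 and 4.2. In Section 5 we prove the converses and the classification, Theorem 5.4. Section 6 treats parametric problems.

Throughout, $Y$ is a real Banach space, $B(a,r)$ is a closed ball, $B=B(0,1)$, and $d_H$ is the Hausdorff distance. The family of nonempty closed convex subsets of $B$ is denoted by $\mathcal C(Y)$. Ordering cones are closed, convex, pointed and different from $\{0\}$, and
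$$Min(A|\mathcal K)=\{y\in A\mid (y-\mathcal K)\cap A=\{y\}\}.$$

## 2. Intermediate Multifunctions

**Definition 2.1.** Cones $\mathcal K_1,\mathcal K_2$ form a **$\theta$-pair**, $0<\theta\le1$, if
$$k+\theta\|k\|B\subset\mathcal K_2\qquad\text{for all }k\in\mathcal K_1 .$$
A multifunction $S$, defined on a family of subsets of $Y$, is **intermediate** if its values are nonempty and closed and
$$Min(A|\mathcal K_2)\subset S(A)\subset Min(A|\mathcal K_1).$$

**Example 2.2.** A given cone $\mathcal K$ can play either role.

(a) Let $\operatorname{int}\mathcal K\ne\emptyset$, and let $cont(k)=\sup\{r\mid k+rB\subset\mathcal K\}$ be the cone containment function of [4]. For small $\theta$, the cones $\mathcal K_1=\{k\in\mathcal K\mid cont(k)\ge\theta\|k\|\}$ and $\mathcal K_2=\mathcal K$ form a $\theta$-pair with $\operatorname{int}\mathcal K_1\ne\emptyset$. Here $S(A)$ contains all $\mathcal K$-minimal points.

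(b) Let $\mathcal K$ have a bounded base $D$, as it always does in finite dimensions. Take $\mathcal K_1=\mathcal K$ and the Henig dilating cone $\mathcal K_2=\operatorname{cl}\operatorname{cone}(D+\eta B)$, where $0<\eta<d(0,D)$, see [7]. This is a $\theta$-pair with $\theta=\eta/\sup_{y\in D}\|y\|$. Here every point of $S(A)$ is $\mathcal K$-minimal.

**Definition 2.3.** A **modulus** is a concave increasing bijection $\omega$ of $[0,\infty)$. It is **admissible** for a $\theta$-pair if there are an intermediate multifunction $S$ on $\mathcal C(Y)$ and a constant $L$ such that
$$d_H(S(A),S(A'))\le L\,\omega(d_H(A,A'))\tag{1}$$
for all $A,A'\in\mathcal C(Y)$.

For $1\le s\le2$ we consider the condition
$$\int_0^1\Big(\frac t{\omega(t)}\Big)^s\frac{dt}t<\infty.\tag{$D_s$}$$
Let $\omega_a$, $a>0$, denote a modulus equal to $t\log^a(1/t)$ near zero. It satisfies $(D_s)$ if and only if $as>1$.

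The function
$$\chi(r)=\omega^{-1}(r)/r$$
is positive and nondecreasing. The substitution $r=\omega(t)$ gives $dt/t=dr/r+d\chi/\chi$, and $\int\chi^{s-1}d\chi$ converges near $r=0$. Hence $(D_s)$ is equivalent to each of the conditions
$$\int_0^1\chi(r)^s\frac{dr}r<\infty,\qquad\qquad\sum_{p\ge0}\chi(a\lambda^p)^s<\infty,\tag{2}$$
where $a>0$ and $0<\lambda<1$ are arbitrary.

We call $x$ **$\rho$-stationary** for a function $g$ if $g(y)\ge g(x)-\rho\|y-x\|$ for all $y$. This holds if $g$ is convex and has a subgradient of norm at most $\rho$ at $x$.

**Proposition 2.4.** *Let $(\mathcal K_1,\mathcal K_2)$ be a $\theta$-pair, and let $W$ be the set of norm-one functionals nonnegative on $\mathcal K_2$. For $\phi\in W$ and a nonempty closed convex set $A$ put*
$$g_{\phi,A}=\phi+2d(\cdot,A).$$

(i) *Every $y\in Min(A|\mathcal K_2)$ minimizes $g_{\phi,A}$ on $Y$ for some $\phi\in W$.*

(ii) *If $\rho<1$, every $\rho$-stationary point of $g_{\phi,A}$ lies in $A$.*

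(iii) *If $\rho<\theta$, the closure of the set of points which are $\rho$-stationary for some $g_{\phi,A}$, $\phi\in W$, lies in $Min(A|\mathcal K_1)$.*

**Proof.** (i). Separating $A$ from $y-\operatorname{int}\mathcal K_2$ we get $\phi\in W$ which attains its minimum over $A$ at $y$. Since $\|\phi\|=1$, the point $y$ minimizes $g_{\phi,A}$.

(ii). If $x$ is $\rho$-stationary, then $2d(x,A)\le(1+\rho)\|a-x\|$ for all $a\in A$. Hence $d(x,A)=0$.

(iii). By Definition 2.1, $\phi(k)\ge\theta\|k\|$ for $\phi\in W$ and $k\in\mathcal K_1$. Let $x_j\to x$, where $x_j$ is $\rho$-stationary for $g_{\phi_j,A}$. Then $x_j,x\in A$ by (ii). If $x-k\in A$ with $k\in\mathcal K_1$, stationarity tested at $x-k$ gives $\theta\|k\|\le\rho\|k\|+2\|x-x_j\|$. Thus $k=0$. □

## 3. Tracking of Stationary Points

In this section $g_0,g_1,\dots$ are convex Lipschitz functions on $Y$ with
$$\sup_Y|g_i-g_{i-1}|\le\delta_i,\qquad\delta_i>0,$$
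and $x_0$ is a minimizer of $g_0$. Given a modulus $\omega$ and $L\ge1$, put
$$\ell_i=L\,\omega(\delta_i),\qquad\text{so that}\qquad\frac{\delta_i}{\ell_i}=\frac{\chi(\ell_i/L)}L.\tag{3}$$
A **tracking rule** produces, in round $i=1,2,\dots$, a point $x_i\in B(x_{i-1},\ell_i)$, without using data of index greater than $i$. In Propositions 3.1 and 3.5 we assume that
$$\ell_i\le2,\ \text{ and for }\rho<1\text{ all }\rho\text{-stationary points of every }g_i\text{ lie in }B.\tag{$*$}$$

Our first rule is approximate minimization over a ball, cf. [13]. The comparison of tail averages in its proof is adapted from Shamir and Zhang [19].

**Proposition 3.1.** *Let $\omega$ satisfy $(D_1)$. There is $C\ge1$, depending only on $\omega$, such that for $L>C$ and under $(*)$ some tracking rule makes every $x_i$ a $(C/L)$-stationary point of $g_i$.*

**Proof.** Put $\eta=\delta_i/(2\ell_i)$. By Ekeland's principle, there is $x_i$ which minimizes $g_i+\eta\|\cdot-x_i\|$ on $B(x_{i-1},\ell_i)$. So there are $u\in\partial g_i(x_i)$ and $\|w\|\le\eta$ such that $-u-w$ is normal to this ball at $x_i$, that is,
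$$\langle-u-w,\,x_i-x_{i-1}\rangle=\ell_i\|u+w\|.$$
Put $m_i=\|u\|$ and $m_0=0$. Then $g_i(x_{i-1})-g_i(x_i)\ge\ell_im_i-\delta_i$, whence
$$\ell_im_i\le g_{i-1}(x_{i-1})-g_i(x_i)+2\delta_i.\tag{4}$$

Let $C=1+6\chi(10)+6\int_0^{10}\chi(r)\,dr/r$. We prove $m_T\le C/L$ by induction on $T$. For $0\le k<T$ put
$$R_k=\sum_{i=k+1}^T\ell_i,\qquad V_k=\sum_{i=k+1}^T\delta_i,\qquad a_k=\frac1{R_k}\sum_{i=k+1}^T\ell_im_i .$$
By (3), $V_k/R_k\le\chi(R_k)/L$. Summing (4) gives $R_ka_k\le g_k(x_k)-g_k(x_T)+3V_k$. Since $x_k$ is $m_k$-stationary for $g_k$,
$$a_k\le m_k\frac{\|x_T-x_k\|}{R_k}+\frac{3\chi(R_k)}L.\tag{5}$$
As $\|x_T-x_k\|\le R_k$, we obtain for $1\le k<T$
$$a_k-a_{k-1}=\frac{\ell_k}{R_{k-1}}(a_k-m_k)\le\frac3L\int_{R_k}^{R_{k-1}}\chi(r)\frac{dr}r.$$
Since $a_{T-1}=m_T$, it follows that
$$m_T\le a_k+\frac3L\int_0^{R_k}\chi(r)\frac{dr}r\qquad(0\le k<T).\tag{6}$$

Take the largest $k$ with $R_k\ge8$, or $k=0$ if there is none. Then $R_k\le10$. By the induction hypothesis and $(*)$, we have $x_k,x_{T-1}\in B$, so $\|x_T-x_k\|\le4$. Either $R_k\ge8$ or $m_k=m_0=0$, so the first term on the right of (5) is at most $C/(2L)$. Now (5) and (6) give $m_T\le C/L$. □

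Better estimates come from a rule which keeps a list of earlier positions. For the rest of the section we assume that, for some $q\ge2$ and $\gamma>0$, the function $\Phi(z)=\|z\|^q/q$ satisfies
$$\Phi(z')\ge\Phi(z)+\langle v,z'-z\rangle+\gamma\|z'-z\|^q\qquad(z,z'\in Y,\ v\in\partial\Phi(z)).\tag{7}$$
By [21], such a $\gamma$ exists if and only if the modulus of convexity of $Y$ has power type $q$, i.e., is bounded below by a positive multiple of $t^q$. In particular $Y$ is reflexive. Hilbert spaces satisfy (7) with $q=2$.

We use two kinds of convex penalties. Each kind has an initial penalty $\Psi_0$ and an operation $\Psi\mapsto\Psi^{c,b}$, which tightens $\Psi$ around a point $c\in\operatorname{dom}\Psi$ with a weight $b\ge0$.

**Hard penalties.** Here $\Psi_0=0$, and $\Psi^{c,b}$ equals $\Psi$ on $B(c,1/b)$ and $+\infty$ elsewhere. For $b=0$ the ball is all of $Y$.

**Soft penalties.** These are the functions $\Psi(y)=\Phi(\beta(y-a))/\beta+\mathrm{const}$. We call $\beta>0$ the stiffness. The initial penalty has $\beta=1/L$ and $a=x_0$. With $z=\beta(c-a)$ we put
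$$\Psi^{c,b}(y)=\Psi(c)+\frac{\Phi(z+(\beta+b)(y-c))-\Phi(z)}{\beta+b},$$
which is a soft penalty of stiffness $\beta+b$. By (7), the derivative of $t\mapsto[\Phi(z+th)-\Phi(z)]/t$ is at least $\gamma t^{q-2}\|h\|^q$ almost everywhere. Hence $\Psi^{c,b}$ increases with $b$, and
$$\Psi^{c,b}(y)-\Psi(y)\ge\frac\gamma{q-1}\big((\beta+b)^{q-1}-\beta^{q-1}\big)\|y-c\|^q.\tag{8}$$

For both kinds,
$$\Psi^{c,0}=\Psi,\qquad\Psi^{c,b}(c)=\Psi(c),\qquad\Psi^{c,b}\le\Psi^{c,b'}\ \text{ for }b\le b'.\tag{9}$$

**Lemma 3.2.** *Let $F=g+\kappa\Phi(\cdot-x)$, where $g$ is convex and Lipschitz and $\kappa>0$. Then $F+\Psi^{c,b}$ has a unique minimizer $y_b$. It is continuous in $b\ge0$ and tends to $c$ as $b\to\infty$.*

**Proof.** A minimizer exists by reflexivity and coercivity. Let $\mu(b)$ be the minimal value. By (7),
$$(F+\Psi^{c,b})(y)\ge\mu(b)+\kappa\gamma\|y-y_b\|^q.$$
This gives uniqueness and, by (9), $\kappa\gamma\|y_{b'}-y_b\|^q\le\mu(b')-\mu(b)$ for $b\le b'$. So continuity of $y_b$ follows from that of $\mu$.

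For hard penalties, $\mu$ is a finite convex function of the radius $1/b$, and equals $\mu(0)$ for large radii. Moreover $\|y_b-c\|\le1/b$.

For soft penalties, all $y_b$ lie in the bounded set $\{F+\Psi\le F(c)+\Psi(c)\}$. On this set $\Psi^{c,b}$ depends continuously on $b$ in the uniform norm, so $\mu$ is continuous. Finally, $(\Psi^{c,b}-\Psi)(y_b)\le F(c)+\Psi(c)-\mu(0)$, so $y_b\to c$ by (8). □

**The list rule.** Fix one kind of penalties. The rule keeps a list $(c_1,b_1),\dots,(c_m,b_m)$ with $b_j>0$, initially empty. The list defines $\Psi_j=\Psi_{j-1}^{c_j,b_j}$, and we call $\Psi_m$ the top penalty. In round $i$ put
$$F_i=g_i+4\delta_i\,\|\cdot-x_{i-1}\|^q/\ell_i^q,$$
and let $y$ denote the minimizer of the sum of $F_i$ and the current top penalty.

1. Append an entry $(x_{i-1},b)$, with $b$ so large that $\|y-x_{i-1}\|<\ell_i$.
2. Decrease the weight of the last entry continuously. When it reaches zero, delete the entry and continue with the preceding one.
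3. Stop as soon as $\|y-x_{i-1}\|=\ell_i$ or the list is empty, and put $x_i=y$.

By Lemma 3.2 this is a well-defined tracking rule. Let $\Theta_i$ be the top penalty after round $i$, and let $\Theta_0=\Psi_0$. The optimality condition for $x_i$ gives
$$u_i\in\partial g_i(x_i),\quad v_i\in\partial\Theta_i(x_i),\quad\|u_i+v_i\|\le\rho_i:=4q\delta_i/\ell_i.\tag{10}$$
For $i=0$ we take $u_0=v_0=0$ and $\rho_0=0$.

Nested penalties are familiar from the Borwein–Preiss principle [6]. The next lemma rests on an energy balance of the kind used for rate-independent systems [17].

**Lemma 3.3.** *Let $(c_j,b_j)$ be an entry of the list after round $T$, appended in round $k+1$. Put $r_j=\|x_T-c_j\|$. Then $c_j=x_k$, $\Psi_{j-1}=\Theta_k$, and*

(i) *$\langle u_T+v,\,c_j-x_T\rangle\le2\rho_kr_j$ for every $v\in\partial\Psi_{j-1}(x_T)$;*

(ii) *for soft penalties, the stiffness $\beta_j$ of $\Psi_j$ satisfies $(\beta_jr_j)^{q-1}\le(q-1)\rho_k/\gamma$.*

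**Proof.** An entry is changed only when all later entries have been deleted. This gives $\Psi_{j-1}=\Theta_k$, while $c_j=x_k$ holds by construction.

For $k<i\le T$ the list is nonempty after round $i$, so $\|x_i-x_{i-1}\|=\ell_i$. By (9), $\Theta_i(x_{i-1})\le\Theta_{i-1}(x_{i-1})$. Hence the energies $E_i=(g_i+\Theta_i)(x_i)$ satisfy
$$E_i+4\delta_i\le(g_i+\Theta_i)(x_{i-1})\le E_{i-1}+\delta_i.$$
Put $V=\sum_{i=k+1}^T\delta_i$ and $G=g_k+\Psi_{j-1}$. Then $E_T+3V\le E_k=G(c_j)$. Since $g_T\ge g_k-V$ and $\Theta_T\ge\Psi_j$, we get
$$(\Psi_j-\Psi_{j-1})(x_T)+2V\le G(c_j)-G(x_T)\le\rho_kr_j,\tag{11}$$
where the last inequality follows from (10) in round $k$. In particular $2V\le\rho_kr_j$. Therefore
$$(g_T+\Psi_{j-1})(c_j)-(g_T+\Psi_{j-1})(x_T)\le\rho_kr_j+2V\le2\rho_kr_j,$$
which implies (i).

For soft penalties, (7) improves the right side of (11) to $\rho_kr_j-\gamma\beta_{j-1}^{q-1}r_j^q$. Together with (8) and $q\ge2$, this gives $\frac\gamma{q-1}\beta_j^{q-1}r_j^q\le\rho_kr_j$, and (ii) follows. □

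The factor $\sqrt n$ below comes from a system of pairwise non-obtuse secants, a device used by Manselli and Pucci [16] for steepest descent curves.

**Proposition 3.4.** *Let $Y$ be Euclidean $\mathbb R^n$, $q=2$ and $\omega(t)=t$. The list rule with hard penalties makes every $x_T$ a $(32\sqrt n/L)$-stationary point of $g_T$.*

**Proof.** Here $\rho_i\le\rho:=8/L$ for all $i$. The vector $v_T$ is normal at $x_T$ to $\bigcap_jB(c_j,1/b_j)$. Each centre lies in all preceding balls, so by induction the intersection has interior points. By the sum rule for normal cones and Carathéodory's theorem,
$$v_T=\sum_{j\in J}\mu_j\nu_j,\qquad\nu_j=\frac{x_T-c_j}{r_j},\qquad\mu_j\ge0,\qquad|J|\le n,$$
where $r_j=1/b_j$ for $j\in J$.

If $i<j$ belong to $J$, then $c_j\in B(c_i,r_i)$, and $\nu_i$ is normal to this ball at $x_T$. Hence $\langle\nu_i,\nu_j\rangle\ge0$, and so $\sum\mu_j^2\le\|v_T\|^2$.

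Lemma 3.3(i) with $v=0$, together with (10), gives $\langle v_T,\nu_j\rangle\le3\rho$. Consequently,
$$\|v_T\|^2\le3\rho\sum_{j\in J}\mu_j\le3\rho\sqrt n\,\|v_T\|.$$
Thus $\|u_T\|\le\rho(1+3\sqrt n)\le32\sqrt n/L$. □

For soft penalties we use a telescoping sum, as in regret bounds for mirror descent, cf. [20].

**Proposition 3.5.** *Assume (7), and let $\omega$ satisfy $(D_s)$ with $s=q/(q-1)$. There is $C\ge1$, depending only on $q,\gamma,\omega$, such that for $L>C$ and under $(*)$ the list rule with soft penalties makes every $x_T$ a $(C/L)$-stationary point of $g_T$.*

**Proof.** Put $C_1=((q-1)/\gamma)^{s-1}$. By (3), $\rho_i\le4q\chi(2)/L$. We take $C\ge16$ so large that $L>C$ implies $C_1\rho_i^{s-1}\le1/2$ for all $i$. By Lemma 3.3(ii), after any round $i$ every entry of the list satisfies
$$\|x_i-c_j\|\le1/(2\beta_j).\tag{12}$$

We claim that $\ell_i\le1/\beta$, where $\beta$ is the stiffness of $\Theta_i$. If the list is empty after round $i$, then $1/\beta=L\ge2\ge\ell_i$. Otherwise let $c$ be the centre of its last entry. Either $c=x_{i-1}$, or this entry was present after round $i-1$ with stiffness at least $\beta$. By (12), both $x_{i-1}$ and $x_i$ lie in $B(c,1/(2\beta))$. Since $\|x_i-x_{i-1}\|=\ell_i$, the claim follows.

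We now argue by induction on $T$. Let the list after round $T$ have $m$ entries, so that $\beta_0=1/L$ and $\beta_j=\beta_{j-1}+b_j$. Put
$$\tau_j=\frac{4q}L\,\chi\Big(\frac1{L\beta_{j-1}}\Big),\qquad1\le j\le m.$$
If entry $j$ was appended in round $k+1$, the claim and (3) give $\rho_k\le\tau_j$ and $\rho_T\le\tau_j$. In particular $\beta_jr_j\le C_1\tau_j^{s-1}$.

Put $z_0=(x_T-x_0)/L$ and $z_j=z_{j-1}+b_j(x_T-c_j)$. By the definition of soft penalties, $\partial\Psi_j(x_T)=\partial\Phi(z_j)$. For $v\in\partial\Phi(z_{j-1})$, Lemma 3.3(i) and (10) yield
$$\langle v_T-v,\,x_T-c_j\rangle\le3\tau_jr_j.$$
Multiplying by $b_j$ and using the convexity of $\Phi$, we get
$$\langle v_T,z_j-z_{j-1}\rangle\le\Phi(z_j)-\Phi(z_{j-1})+3C_1\tau_j^s\,b_j/\beta_j.$$
Since $v_T\in\partial\Phi(z_m)$, we have $\langle v_T,z_m\rangle-\Phi(z_m)=\|v_T\|^s/s$. By the induction hypothesis and $(*)$, $\|z_0\|\le4/L$. Summation over $j$ therefore gives
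$$\frac{\|v_T\|^s}s\le\frac{4\|v_T\|}L+3C_1\sum_{j=1}^m\tau_j^s\frac{b_j}{\beta_j}.\tag{13}$$

Group the indices according to the integer $p\ge0$ for which $2^p\le L\beta_{j-1}<2^{p+1}$. In each group the last quotient $b_j/\beta_j$ is at most $1$, and the others have sum at most $1$. So the last term of (13) is at most $C_2L^{-s}$, where
$$C_2=6C_1(4q)^s\sum_{p\ge0}\chi(2^{-p})^s$$
is finite by (2).

Hence either $\|v_T\|\le(8s/L)^{q-1}\le16/L$, or $\|v_T\|\le(2sC_2)^{1/s}/L$. By (10), $\|u_T\|\le C/L$ provided that also $C\ge16+(2sC_2)^{1/s}+4q\chi(2)$. □

## 4. Continuity of Minimal Points

**Theorem 4.1.** *Suppose that one of the following conditions holds:*

(i) *$Y$ is an arbitrary Banach space and $\omega$ satisfies $(D_1)$;*

(ii) *$Y$ has an equivalent norm with modulus of convexity of power type $q$, and $\omega$ satisfies $(D_s)$ with $s=q/(q-1)$.*

*Then $\omega$ is admissible for every $\theta$-pair in $Y$. The constant in (1) can be taken to be $C(Y,\omega)/\theta$.*

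**Proof.** If $\|\cdot\|'\le\|\cdot\|\le\kappa\|\cdot\|'$, then $B$ lies in the unit ball of $\|\cdot\|'$, and a $\theta$-pair for $\|\cdot\|$ is a $(\theta/\kappa)$-pair for $\|\cdot\|'$. So in case (ii) we may assume (7). Take the rule and the constant $C$ of Proposition 3.1 or 3.5, and put $L=2C/\theta$.

By a *run* we mean the following data:

- a functional $\phi\in W$;
- sets $A_0,\dots,A_T\in\mathcal C(Y)$, where $T\ge0$;
- positive numbers $\delta_i\ge2d_H(A_i,A_{i-1})$ with $L\omega(\delta_i)\le2$;
- a minimizer $x_0$ of $g_{\phi,A_0}$, and an execution $x_1,\dots,x_T$ of the rule for $g_i=g_{\phi,A_i}$.

Then $\sup|g_i-g_{i-1}|\le\delta_i$, and $(*)$ holds by Proposition 2.4(ii). Define
$$S(A)=\operatorname{cl}\{x_T\mid x_T\text{ is the last point of a run with }A_T=A\}.$$

Each such $x_T$ is $(\theta/2)$-stationary for $g_{\phi,A}$, so $S(A)\subset Min(A|\mathcal K_1)$ by Proposition 2.4(iii). Runs with $T=0$ and Proposition 2.4(i) show that $Min(A|\mathcal K_2)\subset S(A)$. The sets $A_i=(i/T)A$, with $T$ large and $x_0=0$, show that $S(A)\ne\emptyset$.

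Let $A\ne A'$ and $\delta=2d_H(A,A')$. If $L\omega(\delta)\le2$, every run ending at $A$ can be continued by one round to $A'$, and vice versa. Thus
$$d_H(S(A),S(A'))\le L\omega(\delta).$$
If $L\omega(\delta)>2$, the same estimate holds because both values are nonempty subsets of $B$. Finally, $\omega(\delta)\le2\omega(d_H(A,A'))$ by concavity. □

**Theorem 4.2.** *For every $\theta$-pair in Euclidean $\mathbb R^n$ there is an intermediate multifunction $S$ on the family of all nonempty compact convex sets such that*
$$d_H(S(A),S(A'))\le\frac{66\sqrt n}\theta\,d_H(A,A').$$

**Proof.** Repeat the preceding construction with Proposition 3.4 and $L=33\sqrt n/\theta$. All points of a run are $(32\theta/33)$-stationary. Condition $(*)$ is not needed, so the sets and the numbers $\delta_i$ may be arbitrarily large. □

**Corollary 4.3.** *For every $\theta$-pair in a Banach space $Y$ there is an intermediate multifunction on $\mathcal C(Y)$ which is Hölder continuous of every order less than one.*

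**Proof.** Apply Theorem 4.1(i) to $\omega_2$. □

## 5. Necessary Conditions

The lower bounds use only the inclusion $S(A)\subset Min(A|\mathcal K_1)$, and only polytopes. At each of many scales we tilt a thin polytope in a new direction. The sign of the tilt is chosen against the current point, as in the lower bound of Friedman and Linial for convex body chasing [12].

We say that $Y^*$ has property $(E_s)$ if there is $c>0$ such that, for every $N$, some $f_1,\dots,f_N\in Y^*$ of norm at most one satisfy
$$\Big\|\sum_ja_jf_j\Big\|\ge c\,\|a\|_s\qquad(a\in\mathbb R^N).$$

**Theorem 5.1.** *Let $\operatorname{int}\mathcal K\ne\emptyset$, and let $Y^*$ have property $(E_s)$, $1\le s\le2$. Suppose that a multifunction $S$, defined on the polytopes contained in $B$, satisfies (1) and $\emptyset\ne S(A)\subset Min(A|\mathcal K)$. Then $\omega$ satisfies $(D_s)$.*

**Proof.** Fix a unit vector $e$ and $\eta>0$ with $e+\eta B\subset\mathcal K$. Given $N$, take $2N$ functionals as in $(E_s)$ and split them into pairs. Replace each pair by a linear combination vanishing at $e$, with coefficients whose absolute values have sum one. This gives $f_1,\dots,f_N$ with
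$$f_j(e)=0,\qquad\|f_j\|\le1,\qquad\Big\|\sum a_jf_j\Big\|\ge\frac c2\|a\|_s.$$

For $1\le j\le N$ put
$$r_j=4^{-j},\qquad\varepsilon_j=\frac1{2L}\chi\Big(\frac{r_j}{2L}\Big),\qquad\text{so that}\qquad L\omega(\varepsilon_jr_j)=\frac{r_j}2.$$
We may assume $L\ge\max\{1,\chi(1)\}$. Then $\sum\varepsilon_jr_j\le1/2$.

The image of $\frac12B$ under $(f_1,\dots,f_N)$ is convex and has support function at least $\frac c4\|\cdot\|_s$. It therefore contains the ball of radius $c/8$ of the norm dual to $\|\cdot\|_s$. Choose $\zeta\ge0$ in this ball with $\sum\varepsilon_j\zeta_j=\frac c8\|\varepsilon\|_s$. For each $\sigma\in\{\pm1\}^N$ choose $w_\sigma\in\frac12B$ with $f_j(w_\sigma)=-\sigma_j\zeta_j$. Let $P_0$ be the convex hull of $0$ and all $w_\sigma$, and put
$$P=\{x\in P_0\mid |f_j(x)|\le r_j,\ j=1,\dots,N\}.$$

Start with $A_0=P$ and $y_0\in S(A_0)$. At step $k$ choose the sign $\sigma_k$ so that $\sigma_kf_k(y_{k-1})\ge0$, and put
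$$\psi_k=\sum_{j\le k}\sigma_j\varepsilon_jf_j,\qquad A_k=\{x+\psi_k(x)e\mid x\in P\}\subset B.$$
Since $d_H(A_k,A_{k-1})\le\varepsilon_kr_k$, there is $y_k\in S(A_k)$ with $\|y_k-y_{k-1}\|\le\frac23r_k$. Consequently $\|y_N-y_{k-1}\|\le\frac89r_k$. Writing $y_N=x+\psi_N(x)e$ with $x\in P$, we obtain
$$\sigma_kf_k(x)>-r_k\qquad(k=1,\dots,N).\tag{14}$$

By (14) and $\zeta\ge0$, the point $(1-t)x+tw_\sigma$ lies in $P$ for small $t>0$. Hence $A_N$ contains
$$y_N-t\big(x-w_\sigma+Me\big),\qquad M=\psi_N(x-w_\sigma)\ge\frac c8\|\varepsilon\|_s-\frac12.$$
If $M>1/\eta$, then $x-w_\sigma+Me\in\operatorname{int}\mathcal K$, because $\|x-w_\sigma\|\le1$. This contradicts the minimality of $y_N$. So $\|\varepsilon\|_s$ is bounded independently of $N$, and $(D_s)$ follows from (2). □

**Theorem 5.2.** *Let $n\ge2$ and $0<\theta\le1/6$. There is a $\theta$-pair in Euclidean $\mathbb R^n$ with the following property. If $S$ is an $L$-Lipschitz multifunction on the polytopes of $\mathbb R^n$ and $\emptyset\ne S(A)\subset Min(A|\mathcal K_1)$, then*
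$$L\ge\frac{\sqrt{n-1}}{8\theta}.$$

**Proof.** Let $e$ be the last basis vector. The cones
$$\mathcal K_1=\{y\mid\langle y,e\rangle\ge3\theta\|y\|\},\qquad\mathcal K_2=\{y\mid\langle y,e\rangle\ge\theta\|y\|\}$$
form a $\theta$-pair. Repeat the construction leading to (14), with $N=n-1$, the coordinate functionals $f_j$, the numbers $\varepsilon_j=1/(2L)$, and the box $P=\prod_{j\le N}[-r_j,r_j]\times\{0\}$.

Put $w=(\sigma,0)/\sqrt N$ and $M=\sqrt N/(2L)$. By (14), $y_N-t(w+Me)\in A_N$ for small $t>0$. If $M\ge4\theta$, then $M^2\ge9\theta^2(1+M^2)$, so $w+Me\in\mathcal K_1$. This contradicts the minimality of $y_N$. Hence $M<4\theta$. □

For the next result we use a theorem of James [15]: if a Banach space is not superreflexive, then for every $m$ there are vectors $x_1,\dots,x_m$ and functionals $f_1,\dots,f_m$, all of norm at most one, such that $f_a(x_b)=1/2$ for $a\le b$ and $f_a(x_b)=0$ for $a>b$.

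**Theorem 5.3.** *Let $\operatorname{int}\mathcal K\ne\emptyset$. Suppose that a multifunction $S$, defined on the polytopes contained in $B$, satisfies (1) with $\omega=\omega_1$, and $\emptyset\ne S(A)\subset Min(A|\mathcal K)$. Then $Y$ is superreflexive.*

**Proof.** Suppose not. Take $e,\eta$ as in the proof of Theorem 5.1, and $e^*\in Y^*$ with $e^*(e)=\|e^*\|=1$. The hyperplane $\ker e^*$ is not superreflexive. Apply James's theorem to it with $m=2^N$, and compose the functionals with the projection $y\mapsto y-e^*(y)e$. They then vanish at $e$ and have norm at most $2$. Put $f_{m+1}=0$.

For an interval $I=\{a,\dots,b\}\subset\{1,\dots,m\}$, let $x_I$ be the average of the $x_u$, $u\in I$, and let $f_I=2(f_a-f_{b+1})$. Then $f_I(x_u)$ is $1$ for $u\in I$ and $0$ otherwise. For a dyadic interval $I$ with halves $I_+,I_-$ put
$$d_I=\tfrac12(x_{I_+}-x_{I_-}),\qquad h_I=f_{I_+}-f_{I_-}.$$
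We have $\|d_I\|\le1$, $\|h_I\|\le16$ and $x_{I_\pm}=x_I\pm d_I$. By the orthogonality of Haar functions, $h_I(d_J)$ is $1$ for $I=J$ and $0$ otherwise.

We may assume $L\omega(t)\ge t$ on $[0,1]$. Choose $r_1\le1/4$ such that $\omega(t)=t\log(1/t)$ on $(0,r_1]$, and define
$$L\omega(r_{k+1})=r_k/200,\qquad\varepsilon_k=r_{k+1}/r_k\le1/200.$$
The increasing numbers $a_k=\log(1/r_k)$ satisfy $a_{k+1}=a_k+\log(200La_{k+1})$. Hence $a_k\le a_1+k\log(200La_k)$, and so $a_k=O(k\log k)$. Since $\varepsilon_k=1/(200La_{k+1})$, the series $\sum\varepsilon_k$ diverges. Fix $N$ with $\sum_{k\le N}\varepsilon_k>2/\eta$.

Start with $A_0=\{0\}$ and $I_1=\{1,\dots,m\}$. At step $k$ put
$$A_k'=A_{k-1}+[-r_k,r_k]\,d_{I_k}$$
and choose $y_k'\in S(A_k')$. Next choose the sign $\sigma_k$ so that $\sigma_kh_{I_k}(y_k')\ge0$, put
$$A_k=A_{k-1}+[-r_k,r_k](\sigma_kd_{I_k}+\varepsilon_ke),\qquad I_{k+1}=(I_k)_{\sigma_k},$$
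and choose $y_k\in S(A_k)$. All these polytopes lie in $B$.

Both $d_H(A_k',A_k)$ and $d_H(A_k,A_{k+1}')$ are at most $r_{k+1}$. The successive points can therefore be chosen so that $\|y_k-y_k'\|$ and $\|y_{k+1}'-y_k\|$ are at most $r_k/100$. Then $\|y_N-y_k'\|<r_k/16$.

Write $y_N=\sum_kt_k(\sigma_kd_{I_k}+\varepsilon_ke)$ with $|t_k|\le r_k$. We have $t_k=\sigma_kh_{I_k}(y_N)>-r_k$ for every $k$. Thus $y_N-tw\in A_N$ for small $t>0$, where
$$w=\sum_{k\le N}(\sigma_kd_{I_k}+\varepsilon_ke)=x_{I_{N+1}}-x_{I_1}+\Big(\sum_{k\le N}\varepsilon_k\Big)e\in\operatorname{int}\mathcal K.$$
This contradicts the minimality of $y_N$. □

**Theorem 5.4.** *Let $(\mathcal K_1,\mathcal K_2)$ be a $\theta$-pair in a Banach space $Y$, with $\operatorname{int}\mathcal K_1\ne\emptyset$.*

(i) *The modulus $\omega(t)=t$ is admissible if and only if $\dim Y<\infty$.*

(ii) *The modulus $\omega_1$, equal to $t\log(1/t)$ near zero, is admissible if and only if $Y$ is superreflexive.*

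(iii) *If $Y$ is one of the following spaces and $\dim Y=\infty$, then $\omega$ is admissible if and only if it satisfies $(D_s)$. Measures are $\sigma$-finite and $\Omega$ is compact Hausdorff.*

| $Y$ | $s$ |
|---|---|
| Hilbert space; $L_p$, $1<p\le2$ | $2$ |
| $L_p$, $2<p<\infty$ | $p/(p-1)$ |
| $L_1$, $L_\infty$, $c_0$, $C(\Omega)$ | $1$ |

**Proof.** By Dvoretzky's theorem [10], every infinite-dimensional Banach space contains almost isometric copies of all $\ell_2^N$. So $Y^*$ has property $(E_2)$ whenever $\dim Y=\infty$.

(i). In finite dimensions use Theorem 4.2 and the equivalence of norms. In infinite dimensions use Theorem 5.1, since $\omega(t)=t$ fails $(D_2)$.

(ii). By Pisier's theorem [18], a superreflexive space has an equivalent norm with modulus of convexity of some power type $q<\infty$. As $\omega_1$ satisfies $(D_s)$ for all $s>1$, Theorem 4.1(ii) applies. The converse is Theorem 5.3.

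(iii). For $1<p<\infty$ the modulus of convexity of $L_p$ has power type $\max\{2,p\}$. So sufficiency follows from Theorem 4.1 in all three rows.

For necessity we check $(E_s)$ and apply Theorem 5.1. The first row is covered by Dvoretzky's theorem. In the other rows $Y^*$ contains isometric copies of all $\ell_s^N$. For $Y=L_1$ these come from the isometric embedding of $\ell_1^N$ in $\ell_\infty^{2^N}$. In the remaining cases they are spanned by disjointly supported functionals. □

**Remark 5.5.** In an arbitrary infinite-dimensional Banach space, with $\operatorname{int}\mathcal K_1\ne\emptyset$, condition $(D_1)$ is sufficient and $(D_2)$ is necessary for admissibility. By Theorem 5.4(iii), neither statement can be improved. We do not determine the full class of admissible moduli for every Banach space.

## 6. Vector Optimization Problems

Let $X,U$ be normed spaces, $U_0\subset U$, and let $(\mathcal K_1,\mathcal K_2)$ be a $\theta$-pair in $Y$. Given $f:X\to Y$ and nonempty sets $A(u)\subset X$, $u\in U_0$, consider for $i=1,2$ the problems
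$$\begin{array}{c}\mathcal K_i-\min f(x)\\ \text{subject to }x\in A(u).\end{array}$$
Their performance multifunctions are $P_i(u)=Min(f(A(u))|\mathcal K_i)$.

**Theorem 6.1.** *Let $f$ be Lipschitz, and let $A$ be Hölder of order $\alpha$ on $U_0$. Assume that the sets $f(A(u))$ are uniformly bounded and that each $f(A(u))+\mathcal K_1$ is closed and convex. For every admissible modulus $\omega$ there are a multifunction $P$ with nonempty closed values and a constant $C$ such that*
$$P_2(u)\subset P(u)\subset P_1(u),\qquad d_H(P(u),P(u'))\le C\,\omega(\|u-u'\|^\alpha)$$
*for $u,u'\in U_0$. In particular, $P$ can be chosen Hölder of every order less than $\alpha$, and of order $\alpha$ if $\dim Y<\infty$.*

**Proof.** After multiplying $f$ by a positive constant, we may assume that
$$\Gamma(u)=\operatorname{cl}\operatorname{conv}f(A(u))\in\mathcal C(Y).$$
Taking closed convex hulls does not increase $d_H$, so $\Gamma$ is Hölder of order $\alpha$. Moreover,
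$$f(A(u))\subset\Gamma(u)\subset f(A(u))+\mathcal K_1.$$
Since $\mathcal K_1\subset\mathcal K_2$ and both cones are pointed, this gives $Min(\Gamma(u)|\mathcal K_i)=P_i(u)$ for $i=1,2$.

Put $P=S\circ\Gamma$, with $S$ as in Definition 2.3. The estimate follows from (1) and the concavity of $\omega$. The last assertion follows from Corollary 4.3 and Theorem 4.2. □

**Remark 6.2.** The set $f(A(u))+\mathcal K_1$ is closed and convex if $A(u)$ is weakly compact and convex and $f$ is continuous and $\mathcal K_1$-convex. No strong solution condition, such as the one in [4, Theorem 5.5], is required. With the cones of Example 2.2(b), $P(u)$ consists of exact $\mathcal K$-minimal values. With those of Example 2.2(a), it contains all of them.
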